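# WORST CASE ROW EXCHANGES FOR GAUSSIAN UPDATES WITH BOUNDED MULTIPLIERS IN COLUMN BLOCK ANGULAR FORM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** *Stern and Vavasis update an orthogonal factorization of a basis in Column Block Angular Form (CBAF) in $O(m^2)$ operations when a pivot stays inside one diagonal block, where $m$ bounds the block dimensions. We ask whether Gaussian elimination, with the angular columns last and block multipliers bounded by $\mu$, can follow the same pivots by exchanging only a few rows at a time. In the worst case it cannot. For every $\varepsilon>0$ we construct linear programs on which Dantzig's rule forces $\Omega(m/\mu^{4+\varepsilon})$ row exchanges at a single pivot, even if all pivots are known in advance. For fixed $\mu$ this linear bound has the best possible order, and the bases are sparse with condition numbers bounded independently of $m$. In contrast, for fixed $\mu>1$, an average of $O(\log m)$ exchanges per pivot suffices over $m$ or more pivots. We also show that any given sequence of $T$ pivots can be followed with $O(1+m/\mu+\log T)$ exchanges at each one. These bounds count row exchanges, not arithmetic operations.*

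**KEY WORDS:** Linear programming, simplex method, Gaussian elimination, dominant submatrices.

## 1. PIVOTS IN COLUMN BLOCK ANGULAR FORM

Let the simplex method be applied to

$$\min\{fx : Ax=d,\ x\ge 0\},\qquad A=\begin{bmatrix} D^1 & & & E^1\\ & \ddots & & \vdots\\ & & D^b & E^b\end{bmatrix}.$$

A basis $B$ has the same shape as $A$. Its diagonal blocks $B^k$ have full column rank, and its angular blocks are denoted $C^k$. As in [13], $dbmax$ is the maximum of the row counts of the blocks and the number of basic angular columns. The word *pivot* will always mean a change of basis.

Stern and Vavasis [13] maintain the triangular factor of an orthogonal factorization of $B$. Their update accepts every pivot and preserves the block structure. When the entering and leaving columns belong to the same diagonal block, which is their Case II, it takes at most $12\,dbmax^2$ operations, up to lower order terms.

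A natural improvement would be to do the same with Gaussian elimination, whose transformations produce less fill [13, Section 9]. Each $B^k$ must then be split into a nonsingular square of *upper* rows and the remaining *lower* rows. Section 3 of [13] observes that stability sometimes calls for moving rows across this split, and that the structured methods of Bennett [3] and Winkler [15] forbid such moves.

That observation does not rule out the improvement. Exchanging an upper row with a lower row is only a rank one correction. If a few exchanges per pivot were always enough, a Gaussian method could simply perform them.

We determine the order of the number of exchanges needed when the block multipliers must stay below a constant: a single pivot can force a constant fraction of the rows to move. Section 2 defines the problem. Section 3 reduces it to a question about a matrix and its inverse, and Section 4 gives a first example with small constants. Sections 5 and 6 prove the main result, Theorem 6.1. Section 7 gives upper bounds. Each theorem is stated at the end of the argument that proves it.

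## 2. GAUSSIAN FACTORIZATIONS

Let $G$ be an $m\times n$ diagonal block of a basis, and write $G_S$ for its rows indexed by $S$. We call $S$ an *upper set* if $G_S$ is square and nonsingular. With $\bar S$ denoting the complement of $S$, the *multipliers* are the entries of

$$X=X(G,S)=G_{\bar S}\,G_S^{-1}.$$

Any Gaussian elimination that leaves the angular columns for last selects an upper set in each block. If $C$ is the angular block next to $G$, then eliminating the columns of $G$ leaves the rows

$$C_{\bar S}-XC_S \tag{2.1}$$

in the south-east block $Z$. Neither $X$ nor $Z$ depends on how $G_S$ is factored or stored. In particular, these block multipliers should not be confused with the entries of a triangular factor.

For $\mu\ge1$, we say that $S$ is *$\mu$-dominant* if all multipliers have magnitude at most $\mu$. Cramer's rule gives

$$|X_{ij}|=|\det G_{S-j+i}|\,/\,|\det G_S|, \tag{2.2}$$

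so an upper set maximizing $|\det G_S|$ is 1-dominant. Thus the requirement can be met at every individual basis.

If a pivot takes the upper set from $S$ to $S'$, we charge it $|S'\setminus S|$ *exchanges*. This is a net count, and no condition is placed on the intermediate stages of an update.

We will need one fact about two distinct upper sets of the same $G$. Write them as $S$ and $S'=(S\setminus J)\cup I$, with $I\subseteq\bar S$ and $J\subseteq S$, and let $X$ and $X'$ be their multiplier matrices. A vector $y$ in the range of $G$ satisfies $y_{\bar S}=Xy_S$, and $y_S$ can be prescribed freely. If $y$ vanishes on $S\setminus J$, then $y_I=X_{IJ}y_J$ and $y_J=X'_{JI}y_I$. Therefore $X_{IJ}$ is nonsingular and

$$X'_{JI}=(X_{IJ})^{-1}. \tag{2.3}$$

Dominant sets of a fixed matrix have a long history:

- Knuth [9] finds them by repeatedly exchanging rows to increase the determinant. This is also the maxvol algorithm [6]. The same sets are the approximate barycentric spanners of Awerbuch and Kleinberg [1]. Osinsky and Kozyrev [11] give recent upper bounds on the work needed to find them.
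- Higham and Higham [7] show that a matrix whose entries and inverse entries are all small has large growth under any pivoting. Shah and Urschel [12] show that optimizing growth over row orderings is NP-hard.
- Brown et al. [4] use Hadamard matrices to separate local from global determinant maximization; see also Bansal and Xu [2, Appendix A].

These results concern one matrix. A poor local maximum is not by itself an obstacle to updating, since a method may avoid it. We need a sequence of bases on which every choice fails. We know of no earlier bound of this kind.

## 3. A FAMILY OF LINEAR PROGRAMS

Let $F$ be a nonsingular $n\times n$ matrix, let $m=2n$, and let $\mathbf 1$ denote a vector of ones. The program $LP(F)$ has two block rows, of which the second has no diagonal columns. Its blocks are

$$D^1=\begin{bmatrix} I & I & 0\\ 0 & F & F\end{bmatrix},\qquad E^1=I_m,\qquad E^2=\begin{bmatrix} I & F^{-1}\end{bmatrix}.$$

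The diagonal variables are $x=(x^1,x^2,x^3)\in\mathbb R^{3n}$, and the angular variables are $w\in\mathbb R^m$. We minimize

$$-8\cdot\mathbf 1^\top x^2-5\cdot\mathbf 1^\top x^3$$

subject to $x,w\ge0$, $D^1x+w=d^1$ and $E^2w=d^2$, where

$$d^1=(2+\|F\|_\infty)\mathbf 1,\qquad d^2=E^2d^1-\mathbf 1.$$

Let us first follow the simplex method. Substituting $w=d^1-D^1x$ in the second block row gives

$$x^1+2x^2+x^3=\mathbf 1. \tag{3.1}$$

Every nonnegative solution of (3.1) has $w>0$. Hence the feasible region is affinely equivalent to a product of $n$ triangles. At a vertex, the positive variables are all of $w$ and one member of each triple $(x^1_j,x^2_j,x^3_j)$. There are $3n$ of them, so every vertex is nondegenerate, and $dbmax=m$.

The reduced costs in a triple depend only on its basic member:

| Basic member | $x^1_j$ | $x^2_j$ | $x^3_j$ |
|---|---|---|---|
| $x^1_j$ | $0$ | $-8$ | $-5$ |
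| $x^2_j$ | $4$ | $0$ | $-1$ |
| $x^3_j$ | $5$ | $2$ | $0$ |

Start with $x^1$ and $w$ basic. Use Dantzig's rule, which selects the most negative reduced cost, and break ties arbitrarily. The first $n$ pivots replace each $x^1_j$ by $x^2_j$. The next $n$ replace each $x^2_j$ by $x^3_j$, reaching the optimum. All these pivots are of Case II.

After $t$ pivots the basis is

$$B_t=\begin{bmatrix}G_t & I_m\\ 0 & E^2\end{bmatrix},\qquad 
G_t=\begin{bmatrix} I\\ F\Lambda_t\end{bmatrix}\ \ (t\le n),\qquad 
G_t=\begin{bmatrix} \Lambda_t\\ F\end{bmatrix}\ \ (t\ge n).$$

Here $\Lambda_t$ is diagonal with entries 0 or 1, with $\Lambda_0=\Lambda_m=0$ and $\Lambda_n=I$. The angular block next to $G_t$ is the identity. By (2.1), every multiplier therefore appears in $Z$, with its sign changed.

Next we bound the condition numbers. Put $\varphi=\max\{\|F\|_2,\|F^{-1}\|_2\}\ge1$. Both $G_t$ and $E^2$ have norm at most $\sqrt2\varphi$, so $\|B_t\|_2\le\sqrt5\varphi$. Suppose that $B_t$ maps $(u^1,u^2)$ to a unit vector $(g^1,g^2)$. Then

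$$(E^2G_t)u^1=E^2g^1-g^2,\qquad u^2=g^1-G_tu^1.$$

The matrix $E^2G_t$ is diagonal with entries 1 or 2. Thus $\|u^1\|_2\le\sqrt3\varphi$ and $\|u^2\|_2\le(1+\sqrt6)\varphi^2$. It follows that $\|B_t^{-1}\|_2<4\varphi^2$, and the condition number is below $9\varphi^3$.

Finally we examine the upper sets. Let $P$ be the first $n$ rows of the block and $Q$ the last $n$. The only upper set of $G_0$ is $P$, and the only upper set of $G_m$ is $Q$. Moreover,

$$X(G_t,P)=F\Lambda_t\quad(t\le n),\qquad X(G_t,Q)=\Lambda_tF^{-1}\quad(t\ge n). \tag{3.2}$$

Take any upper sets $S_0,\dots,S_m$ with at most $r$ exchanges per pivot. There are two cases.

- Suppose $S_n\ne P$. Let $t\le n$ be the first index with $S_t\ne P$. Then $S_{t-1}=P$, so $1\le|S_t\setminus P|\le r$. By (2.3), $X(G_t,S_t)$ contains the inverse of a submatrix of $F\Lambda_t$ of that order.
- Suppose $S_n=P$. Let $t\ge n$ be the last index with $S_t\ne Q$. Then $S_{t+1}=Q$, so $1\le|S_t\setminus Q|\le r$. By (2.3), $X(G_t,S_t)$ contains the inverse of a submatrix of $\Lambda_tF^{-1}$ of that order.

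A nonsingular submatrix avoids the rows or columns annihilated by $\Lambda_t$. It is therefore a submatrix of $F$ or $F^{-1}$ itself. We have proved:

**Theorem 3.1.** *From the stated starting basis, Dantzig's rule solves $LP(F)$ in $m$ nondegenerate pivots of Case II, through bases with condition number below $9\varphi^3$. For any upper sets chosen along this path with at most $r$ exchanges per pivot, some multiplier matrix contains the inverse of a $k\times k$ submatrix of $F$ or $F^{-1}$, with $1\le k\le r$.*

The theorem concerns all sequences of upper sets. Randomization, unlimited computation and advance knowledge of the pivots make no difference.

## 4. THE HADAMARD EXAMPLE

We now want $F$ and $F^{-1}$ both to have small entries, so we try the matrices used in [7] and [4]. Let $n$ be a power of 2, and let $F$ be a Hadamard matrix divided by $\sqrt n$. Then $F^{-1}=F^\top$ and $\varphi=1$.

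Let $K$ be a nonsingular $k\times k$ submatrix of $F$ or $F^\top$. Its first row has 1-norm $k/\sqrt n$ and 2-norm $\sqrt{k/n}$. The product of that row with the first column of $K^{-1}$ is 1. Hence that column has an entry of magnitude at least $\sqrt n/k$, and has 2-norm at least $\sqrt{n/k}$. Theorem 3.1 gives:

**Theorem 4.1.** *For this $F$, the entries of the constraint matrix have magnitude at most 1, and every basis on the path of Theorem 3.1 has condition number below 9. Any choice of upper sets with at most $r$ exchanges per pivot has, at some basis,*

$$\max_{i,j}|X_{ij}|\ge\frac{\sqrt n}{r}\qquad\text{and}\qquad\|X\|_2\ge\sqrt{\frac nr}.$$

*The same bounds hold for $Z$.*

The growth is caused entirely by the limit on exchanges. By (3.2), using $P$ and then jumping to $Q$ keeps $\|X\|_2\le1$ throughout.

For $\mu$-dominance, Theorem 4.1 gives only $r\ge\sqrt n/\mu$. The argument stops there because a dense matrix with small entries can have rows of large 1-norm. To reach a linear bound, we will make both $F$ and $F^{-1}$ sparse.

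## 5. A SPARSE MATRIX WITH A SPARSE INVERSE

Our construction starts from a random bipartite graph. It is motivated by the two separated phases of independent sets in such graphs [5], although we use no result about independent sets.

Fix integers $q\ge2$, $\Delta\ge2$ and $N\ge1$, and put

$$\gamma=2-\frac1q,\qquad v_0=\frac{N}{6000\,\Delta^{2+1/(q-1)}}.$$

We need a $\Delta$-regular bipartite multigraph, with sides $L$ and $R$ of size $N$, such that

$$\text{every set of $v$ vertices, $1\le v\le v_0$, spans fewer than $\gamma v$ edges.} \tag{5.1}$$

Edges are always counted with multiplicity.

Existence follows from the usual counting argument for expanders; see [8]. Take the union of $\Delta$ independent uniform perfect matchings. Fix a set of $v\le v_0$ vertices and let $h=\lceil\gamma v\rceil$. At most $v\Delta$ edges start at its vertices in $L$. Any specified $h$ of them all end in the set with probability at most $(v/N)^h$. Since $e\Delta v/N<1$, the probability that some set of size $v$ violates (5.1) is at most

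$$\binom{2N}{v}\binom{v\Delta}{h}\Big(\frac vN\Big)^h
\le\Big(\frac{2eN}{v}\Big)^v\Big(\frac{e\Delta v}{N}\Big)^{\gamma v}
\le\Big[2e^2\Big(\frac e{6000}\Big)^{\gamma-1}\Big]^v<3^{-v}.$$

We used $(2+1/(q-1))(\gamma-1)=\gamma$ and $\gamma-1\ge1/2$. The sum over $v$ is less than 1, so the graph exists.

Let $M_{ij}$ be its number of edges between $i\in L$ and $j\in R$. Define two integer matrices, with rows and columns indexed by $L\cup R$:

$$Y=\begin{bmatrix}\Delta I-MM^\top & M\\ -M^\top & I\end{bmatrix},\qquad
Y'=\begin{bmatrix} I & -M\\ M^\top & \Delta I-M^\top M\end{bmatrix}.$$

Block multiplication gives

$$YY'=\Delta I. \tag{5.2}$$

The term $\Delta I$ in $Y$ cancels the walks in $MM^\top$ that return along the edge they left by. Also, $Y'$ is the matrix $Y$ of the same graph with its sides interchanged. Anything proved for $Y$ from (5.1) therefore holds for $Y'$.

Let us examine a $k\times k$ submatrix $K$ of $Y$, with row set $I$ and column set $J$, where

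$$1\le k\le \frac{v_0}{4q}.$$

Its rows can have large 1-norm, because $MM^\top$ has a dense block on the neighbors of each vertex of $R$. These dense blocks have rank one. We will show that some row of $K$ avoids them all, or that two rows meet only the same one, which then cancels in their difference.

Put $U=(I\cup J)\cap L$. For $j\in R$, let $\delta_j$ be the number of edges from $j$ to $U$, and put

$$V=\{j\in R:\ j\in I\cup J\ \text{ or }\ \delta_j\ge2\}.$$

The argument has five steps.

1. *There are fewer than $8qk$ edges between $U$ and $V$.*

   At most $(2q-1)|U|$ vertices have $\delta_j\ge2$. Otherwise $U$ is nonempty, and we can add exactly $(2q-1)|U|$ such vertices to it. The resulting set has $2q|U|\le4qk\le v_0$ vertices and spans at least $(4q-2)|U|=\gamma\cdot2q|U|$ edges, contrary to (5.1). Consequently

   $$|U\cup V|\le2q|U|+|(I\cup J)\cap R|\le4qk.$$

   Applying (5.1) to $U\cup V$ proves the claim.

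2. *Few vertices have large degree.*

   Call $j\in R$ *heavy* if $\delta_j>32q^2$, and let $H\subseteq V$ be the set of heavy vertices. By Step 1,

   $$|H|<\frac{k}{4q}. \tag{5.3}$$

   Let $U_1$ consist of the vertices of $I\cap L$ with more than $16q$ edges to $V$. Step 1 also gives $|U_1|<k/2$.

3. *There are more ordinary rows than heavy vertices.*

   Let $U_2$ consist of the vertices of $I\cap L$ with at least two edges to $H$. Applying (5.1) to $U_2\cup H$, when this set is nonempty, gives $2|U_2|\le\gamma(|U_2|+|H|)$. In all cases,

   $$|U_2|\le(2q-1)|H|.$$

   Call a row *ordinary* if its index is in $I\setminus(U_1\cup U_2)$. By (5.3), the number of ordinary rows exceeds

   $$\frac k2-(2q-1)|H|>|H|.$$

4. *An ordinary row has at most one large term.*

   For a vertex $x$, let $y_x$ be row $x$ of $Y$ restricted to the columns $J$. Let $e_x$ be the corresponding restricted unit vector, so $e_x=0$ if $x\notin J$. By the definition of $Y$,

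   $$y_j=e_j-\sum_{\text{edges }(i',j)}e_{i'}\quad(j\in R),\qquad
   y_i=\sum_{\text{edges }(i,j)}(e_i+y_j)\quad(i\in L).$$

   We claim that every ordinary row has one of the forms

   $$g\quad\text{or}\quad y_j+g,\qquad\text{where } j\in H \text{ and } \|g\|_1\le512q^3. \tag{5.4}$$

   Consider first a row $j\in I\cap R$. If $j$ is heavy, take $g=0$. Otherwise $\|y_j\|_1\le1+\delta_j\le1+32q^2$, and we take $g=y_j$.

   Now consider an ordinary row $i\in I\cap L$ and one of its edges $(i,j)$. In $e_i+y_j$, the contribution of that edge cancels. What remains is $e_j$ and the contributions of the other $\delta_j-1$ edges from $j$ to $U$. There are three possibilities:

   - If $j\notin V$, then $e_j=0$ and $\delta_j=1$, so the term vanishes.
   - If $j\in V\setminus H$, the term has 1-norm at most $\delta_j\le32q^2$. We include it in $g$.
   - If $j\in H$, we include $e_i$ in $g$ and leave $y_j$ outside. This occurs at most once, since $i\notin U_2$.

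   Since $i\notin U_1$, at most $16q$ edges contribute to $g$. Thus $\|g\|_1\le16q\cdot32q^2$, which proves (5.4).

5. *One row, or the difference of two rows, is small.*

   If some ordinary row has the first form in (5.4), its 1-norm is at most $512q^3$. Otherwise Step 3 gives two ordinary rows with the same heavy vertex $j$. Their difference has 1-norm at most $1024q^3$.

Nowhere did we assume that $K$ is nonsingular. The result is:

**Theorem 5.1.** *Let $\beta=1024q^3$. For every $k\times k$ submatrix $K$ of $Y$ or $Y'$, with $1\le k\le v_0/(4q)$, there is a nonzero $z\in\{-1,0,1\}^k$ such that $\|z^\top K\|_1\le\beta$.*

The constant $\beta$ does not depend on $\Delta$. This lets us rescale by $\sqrt\Delta$ in the next section.

## 6. THE LINEAR LOWER BOUND

Given $\varepsilon>0$, choose $q\ge2$ with $2/(q-1)\le\varepsilon$. Given $\mu\ge1$ and a positive multiple $m$ of 4, apply Section 5 with

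$$N=\frac m4,\qquad a=\lfloor\beta\mu\rfloor+1,\qquad\Delta=a^2.$$

Since $a\le2\beta\mu$,

$$r_0\equiv\frac{v_0}{4q}=\frac{m}{96000\,q\,a^{4+2/(q-1)}}\ \ge\ \frac{c_\varepsilon\,m}{\mu^{4+\varepsilon}},
\qquad c_\varepsilon=\frac1{96000\,q\,(2\beta)^6}.$$

We will force more than $r_0$ exchanges. If $r_0<1$, take $F=I$; some exchange is needed because $P\ne Q$. Assume from now on that $r_0\ge1$, and take

$$F=\frac1aY,\qquad F^{-1}=\frac1aY',$$

where the second equation follows from (5.2).

Theorem 5.1 with $k=1$ bounds the entries of $F$ and $F^{-1}$ by $\beta/a<1$. The matrix $MM^\top-\Delta I$ is nonnegative, with row sums $\Delta^2-\Delta$. Hence every row and column of $Y$ has 1-norm at most $\Delta^2=a^4$, and the same holds for $Y'$. These are integer matrices, so each row and column has at most $a^4$ nonzeros. It also follows that $\varphi\le a^3$. Thus the bases of Theorem 3.1 have condition number below $9a^9$.

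Now suppose that the upper sets make at most $r_0$ exchanges per pivot. By Theorem 3.1, some multiplier matrix contains $aK^{-1}$, where $K$ is a nonsingular submatrix of $Y$ or $Y'$ of order at most $r_0$. With $z$ from Theorem 5.1,

$$1=\|z\|_\infty=\|(z^\top K)K^{-1}\|_\infty\le\beta\max_{i,j}|(K^{-1})_{ij}|,$$

where the norms are vector norms. Some multiplier therefore has magnitude at least $a/\beta>\mu$. This proves our main result:

**Theorem 6.1.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. For every $\mu\ge1$ and every positive multiple $m$ of 4, there are a rational linear program in CBAF and a starting basis, with $dbmax=m$, such that:*

1. *Dantzig's rule solves the program in $m$ nondegenerate pivots of Case II.*
2. *The entries of the constraint matrix have magnitude at most 1. Its number of nonzeros per row and column, and the condition numbers of the visited bases, are bounded in terms of $\mu$ and $\varepsilon$ alone.*
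3. *Every choice of $\mu$-dominant upper sets for these bases makes at least $c_\varepsilon m/\mu^{4+\varepsilon}$ exchanges at some pivot.*

For fixed $\mu$ the order of this bound cannot be improved, since the block has only $m$ rows. In these programs the multipliers appear in $Z$. Thus no method that eliminates the angular columns last and makes $o(m)$ exchanges per pivot can guarantee a bounded growth factor.

The proof also applies when rows are inserted and deleted. Start with the unit vectors of $\mathbb R^n$, insert the rows of $F$ one at a time, and then delete the unit vectors one at a time. Regard absent vectors as zero rows. The only change in (3.2) is that $F\Lambda_t$ becomes $\Lambda_tF$. Hence, for fixed $\mu$ and large even $n$, maintaining a $\mu$-approximate barycentric spanner [1] requires replacing $\Omega(n)$ of its vectors at some update.

## 7. EXCHANGE PROCEDURES

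We now show that the lower bound cannot be made to hold on average, and that it must decay polynomially with $\mu$. Consider one block with $m\ge2$ rows under an arbitrary sequence of $T$ pivots. A pivot deletes at most one column of the block and then inserts at most one. The block has full column rank throughout.

Both procedures below use the local search of [9] and [6], which we call $ls()$: while some $|X_{ij}|>\mu$, replace $j$ by $i$ in $S$. By (2.2), each exchange multiplies $|\det G_S|$ by more than $\mu$. The search therefore ends at a $\mu$-dominant set.

The greedy update, $gup()$, has these steps:

1. If column $c$ is deleted, let $p$ be row $c$ of $G_S^{-1}$. Remove from $S$ an index maximizing $|p_j|$.
2. If a column $u$ is inserted, compute $s=u_{\bar S}-Xu_S$. Add to $S$ an index maximizing $|s_i|$.
3. Run $ls()$.

Its analysis is the standard volume argument of [9], applied across pivots. We include it for comparison. Put $\operatorname{vol}(G)=\sqrt{\det G^\top G}$ and

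$$\Phi=\log\frac{\operatorname{vol}(G)}{|\det G_S|}.$$

The Cauchy–Binet formula gives $\Phi\ge0$.

Step 1 multiplies $|\det G_S|$ by $\|p\|_\infty$. It divides the volume by the distance $h$ from column $c$ to the span of the other columns. Padded with zeros, $p$ is orthogonal to those columns and has inner product 1 with column $c$. Hence $1/h\le\|p\|_2\le\sqrt m\|p\|_\infty$.

Step 2 multiplies $|\det G_S|$ by $\|s\|_\infty$. It multiplies the volume by the distance from $u$ to the old range, which is at most $\|s\|_2\le\sqrt m\|s\|_\infty$.

Together these steps raise $\Phi$ by at most $\log m$. Each exchange in Step 3 lowers it by more than $\log\mu$. For $\mu>1$, the total number of exchanges is therefore at most

$$T+\frac{\Phi_0+T\log m}{\log\mu}.$$

If the initial set is $\mu$-dominant, Hadamard's inequality gives

$$\Phi_0=\tfrac12\log\det(I+X^\top X)\le\tfrac m2\log(1+m\mu^2)\le m\log m+m\log\mu.$$

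**Theorem 7.1.** *Let $\mu>1$ and $T\ge m$. From a $\mu$-dominant start, $gup()$ maintains $\mu$-dominance in a block with an average of at most $2+2\log m/\log\mu$ exchanges per pivot.*

To control every pivot, we guide the search by an auxiliary random set. The *volume distribution* of $G$ is

$$\pi_G(S)=\frac{(\det G_S)^2}{\det G^\top G}.$$

Lyons [10, Theorem 6.2] proves that $\pi_G$ is stochastically dominated by $\pi_{G'}$ whenever the range of $G$ is contained in that of $G'$. By Strassen's theorem [14], there is then a joint distribution of $(S,S')$ with these marginals and with $S\subseteq S'$ always. Fix one such coupling for each pair of matrices.

The randomized update, $rup()$, starts with an auxiliary set $S^*$ drawn from $\pi_G$. It obtains its initial upper set by running $ls()$ on a copy of $S^*$. At each pivot it proceeds as follows:

1. For the deletion, and then for the insertion, draw the new $S^*$ from the corresponding coupling, conditioned on the current $S^*$.
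2. Run $ls()$ on a copy of $S^*$, and use the result as $S$.

Assume that the pivots do not depend on the random choices. By induction, $S^*$ has the volume distribution at every basis. It gains at most one row per pivot.

Fix a basis whose block has $n$ columns. If $|S\setminus S^*|=k$, the search made at least $k$ exchanges, so $\pi_G(S^*)\le\mu^{-2k}\pi_G(S)$. For each possible $S$, there are at most $\binom nk\binom{m-n}k$ such sets $S^*$. Summing over $S$ gives

$$\Pr\{|S\setminus S^*|=k\}\le\binom nk\binom{m-n}k\mu^{-2k}\le\Big(\frac{em}{2k\mu}\Big)^{2k}.$$

For $k\ge em/\mu$ this is at most $4^{-k}$. Put $\rho=\lceil em/\mu+\log_4(T+1)\rceil$. The probability that $|S\setminus S^*|>\rho$ at any of the $T+1$ bases is at most $(T+1)4^{-\rho}/3\le1/3$. Outside that event,

$$|S_{t+1}\setminus S_t|\le|S_{t+1}\setminus S^*_{t+1}|+|S^*_{t+1}\setminus S^*_t|+|S^*_t\setminus S_t|\le2\rho+1.$$

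**Theorem 7.2.** *Let $\mu\ge1$, and fix a sequence of $T$ pivots independently of the random choices. Procedure $rup()$, which chooses its own initial set, maintains $\mu$-dominance in a block. With probability at least $2/3$, it makes at most*

$$\frac{6m}{\mu}+\log_2(T+1)+3$$

*exchanges at every pivot. In particular, upper sets satisfying this bound exist.*

We make no claim that $rup()$ is computationally efficient.

## 8. REINVERSIONS

Let $r(m,\mu)$ be the least $r$ such that every sequence of $m$ pivots, on a block with $m$ rows, admits $\mu$-dominant upper sets with at most $r$ exchanges per pivot. For $m\ge4$ a power of 2, Theorems 4.1, 6.1 and 7.2 give

$$\max\Big\{\frac{c_\varepsilon m}{\mu^{4+\varepsilon}},\ \frac{\sqrt{m/2}}{\mu}\Big\}
\ \le\ r(m,\mu)\ \le\ \frac{6m}{\mu}+\log_2(m+1)+3.$$

Thus $r(m,\mu)=\Theta(m)$ for every fixed $\mu$. For fixed $0<\alpha<1$, reducing the exchanges to $O(m^{1-\alpha})$ requires a polynomially large $\mu$, and a polynomially large $\mu$ suffices.

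We can now compare the two kinds of factorization:

- In [13], reinversion is needed only to remove accumulated rounding error. The triangular factor has the same singular values as the basis, and each pivot of our programs costs $O(dbmax^2)$ operations.
- A Gaussian factorization with multipliers bounded by a constant may have to replace a constant fraction of its upper rows at once, even in exact arithmetic. A method that spends order $dbmax^2$ operations per exchange then spends order $dbmax^3$ at that pivot, as it would on a dense reinversion of the block.

Our lower bounds concern the upper sets in use at consecutive bases. They are not lower bounds on running time: a method might prepare a second factorization in advance and switch to it. They also take the pivots as given, as [13] does, and do not exclude choosing another simplex path. The constant $c_\varepsilon$ is very small, so Theorem 4.1 is the informative bound at moderate sizes.

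Two questions remain open. We have not determined the exponent of $\mu$, for which our upper and lower bounds give 1 and $4+\varepsilon$. Nor have we shown that the logarithm in Theorem 7.1 is necessary.
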